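\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\hA}{\widehat{\mathbf A}}
\newcommand{\bD}{\mathbf D}
\newcommand{\tD}{\widetilde{\mathbf D}}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\hP}{\widehat{\mathbf P}}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
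\newcommand{\bff}{\mathbf f}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\hb}{\widehat\beta}
\newcommand{\ho}{\widehat\omega}
\newcommand{\bst}{\beta^\star}
\newcommand{\ost}{\omega^\star}
\newcommand{\dst}{\delta^\star}
\newcommand{\sd}{s_\delta}
\newcommand{\sP}{s_{\mathbf P}}
\newcommand{\mP}{m_{\mathbf P}}
\newcommand{\cP}{c_{\mathbf P}}
\newcommand{\DP}{\Delta_{\mathbf P}}
\newcommand{\PE}{\operatorname{PE}}

\title{\bf An elementary proof of a corrected error bound for heterogeneous transfer learning with feature mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Chang, Russo and Paul on Heterogeneous Transfer Learning (HTL), which bounds the estimation and prediction errors of a two-stage regression estimator when features missing in the target are imputed by a linear map. The theorem is false as printed, because the imputation error produces a bias that does not decrease with the target sample size. We prove the theorem with this bias included, for the same estimator and under slightly weaker assumptions, and we show that no estimator can avoid the added estimation term. When the bias is as small as the original proof takes it to be, we recover the printed estimation rate in a sharper form. Our proof treats the source estimation error as noise, which makes the second stage an ordinary lasso. The only concentration tool applied to the target sample is the scalar Bernstein inequality, and no restricted strong convexity theorem is needed.
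\end{abstract}

\section{Introduction}

Transfer learning uses a large sample from a source population to help fit a model on a small sample from a related target population. In linear regression, a standard method fits the source model first and then estimates a sparse correction from the target data by an $\ell_1$ penalty \citep{bastani,takada,li}. These works require both populations to record the same features.

\citet{crp}, henceforth CRP, allow some features to be recorded in the source only. They learn a map from the shared features to the others, impute the missing target columns, and run the two-stage method on the completed design. Their main result, Theorem 3.1, bounds the estimation and prediction errors when the map is linear. Later work considers other forms of mismatch. \citet{zheng} study features missing from the sources, and note that the closeness of feature maps needed by CRP is hard to verify. \citet{kwon} transfer a black-box predictor between feature sets. We know of no second proof of the CRP theorem.

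One obstacle to reproving it is that the statement needs a correction. The imputation error is correlated with the imputed design, while the original proof bounds their inner product as if it had mean zero. Proposition \ref{prop:false} gives two Gaussian models that satisfy all the hypotheses, generate the same observations, and have different target coefficients. \emph{We therefore do not prove the printed statement, which is false.} We prove it with the missing bias term added, in every regime that its hypotheses allow (Theorem \ref{thm:main}).

Two observations make the proof short. First, the fitted feature map does not use the source responses. Given the source design, the least squares error is thus a centered sub-Gaussian vector, and it can be absorbed into the noise of the target regression. The usual lasso cone condition then holds exactly. Second, the restricted eigenvalue assumption of CRP forces the correction to be as sparse as a column of the feature map, up to a constant factor. With this much sparsity, entrywise control of the sample Gram matrix is enough.

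The closest earlier arguments are those of \citet{bastani} and \citet{li}. The first regards the source error as a dense perturbation of the sparse correction. The second is the model for the CRP proof, which keeps the source error as a quadratic remainder, distinguishes two cases by its size, and invokes restricted strong convexity \citep{agarwal} in each. Our remaining tools are known. The lasso inequality is that of \citet{brt}, together with the $\ell_1$ bound used by \citet{li}. Entrywise comparison of Gram matrices appears in \citet[Section 10.1]{vdgb}. CRP themselves add a nonzero mean to the penalty level when they analyze their homogeneous baseline (their Theorem C.1).

\section{Heterogeneous transfer learning method}

We observe $n_s$ independent copies of $(\bx_s,\bz_s,Y_s)$ and, independently of them, $n_t$ independent copies of $(\bx_t,Y_t)$, where
\[
Y_s=\bx_s'\ost_1+\bz_s'\ost_2+\epsilon_s,\qquad
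Y_t=\bx_t'\bst_1+\bz_t'\bst_2+\epsilon_t .
\]
Here $\bx\in\R^{p_1}$, $\bz\in\R^{p_2}$ and $p=p_1+p_2$. The vector $\bz_t$ is never observed. The contrast $\dst=\bst-\ost$ has support $S$, and we put $\sd=|S|$ and $h=\|\dst\|_1$. General notation is collected in Appendix \ref{app:notation}.

\subsection{Linear feature map}

The two groups of features are linked by
\[
\bz_s=\bP_s'\bx_s+\xi_s,\qquad \bz_t=\bP_t'\bx_t+\xi_t .
\]
Let $\sP$ be the number of nonzero entries of $\bP_s$. Let $\mP$ be the largest such number in one column, with $\mP=1$ if $\bP_s=0$. Write
\begin{gather*}
\bA=[\bI_{p_1},\bP_s],\qquad \rho_s=\|\bP_s\|,\qquad \DP=\bP_s-\bP_t,\qquad \Sigma=\operatorname{Var}(\bx_t),\\
\ell=\sqrt{\frac{\log p}{n_t}},\qquad \zeta=\sqrt{\frac{\sP\log p}{n_s}},\qquad
\tau=\tau_\epsilon+\|\bst_2\|\,(\|\DP\|+\tau_\xi),
\end{gather*}
where $\tau_\epsilon$ and $\tau_\xi$ are the target noise levels in the following assumption.

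\begin{assumption}\label{asm:design}
In each domain $\bx$, $\xi$ and $\epsilon$ are independent. The variables $\bx_s,\xi_s,\epsilon_s,\bx_t$ are $SG(C)$, while $\xi_t\sim SG(\tau_\xi)$ and $\epsilon_t\sim SG(\tau_\epsilon)$. The covariance matrices of $\bx_s,\xi_s,\bx_t,\xi_t$ have eigenvalues at least $c>0$, and $\rho_s\le C$.
\end{assumption}

\begin{assumption}\label{asm:re}
For a constant $\cP\in(0,1]$, we have $\|\bA\bv\|\ge\cP\|\bv\|$ whenever $\|\bv_{S^c}\|_1\le3\|\bv_S\|_1$.
\end{assumption}

\begin{assumption}\label{asm:size}
We have $\log p\lesssim n_t$ and $\mP h\ell\lesssim\tau$. Moreover $n_s\ge C_0(p+\sP\log p)$ for a sufficiently large constant $C_0$.
\end{assumption}

\begin{remark}\textbf{Relation to the original hypotheses:}
Assumption \ref{asm:re} is Assumption E.2 of CRP with one source. They require $\mP^2h\ell\lesssim\tau$, which is stronger than our condition. They write the source condition as $n_s\gtrsim\rho_s^2p+\sP\log p_1$. We state it as their proof uses it, with $n_s$ large relative to $p$ (their Lemmas F.3 and F.4) and to $\sP\log p_1$ (their Section F.1). Their probability bound is vacuous unless $p_2$ is at most polynomial in $p_1$, so the distinction between $\log p$ and $\log p_1$ affects constants only.
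\end{remark}

\subsection{Two-stage HTL estimation of $\bst$}

Stack the observations as rows and let $\bD_s=[\bX_s,\bZ_s]$. The CRP estimator is defined as follows.
\begin{enumerate}[\bf Step I.]
\item Imputation. With $\gamma=C_\gamma\sqrt{\log p/n_s}$ for a large constant $C_\gamma$, let column $j$ of $\hP$ minimize $n_s^{-1}\|\bZ_s\be_j-\bX_s\bu\|^2+\gamma\|\bu\|_1$ over $\bu$. Put $\hA=[\bI_{p_1},\hP]$ and $\tD=\bX_t\hA$.
\item Estimation. Let $\ho$ be the least squares coefficient of $\by_s$ on $\bD_s$, and take any
\[
\hb\in\arg\min_{\beta\in\R^p}\Bigl\{\frac1{n_t}\|\by_t-\tD\beta\|^2+\lambda\|\beta-\ho\|_1\Bigr\}.
\]
\end{enumerate}

\section{Theoretical properties of the HTL estimator}

Let $\bX_0$ contain $n_0$ fresh copies of $\bx_t$, with responses $\by_0$. The prediction error is
\[
\PE=n_0^{-1}\|\E(\by_0\mid\bX_0)-\bX_0\hA\hb\|^2 .
\]
In our notation, Theorem 3.1 of CRP asserts the two bounds
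\begin{align}
\|\hb-\bst\|^2&\lesssim\frac p{n_s}\Bigl[1\vee\frac{\mP^2\,p/n_s}{(\rho_s+\zeta)^2\tau^2}\Bigr]+h\bigl\{h\wedge(1+\zeta)\tau\ell\bigr\},\label{eq:old-est}\\
\PE&\lesssim\|\DP\|^2\|\bst_2\|^2+\|\hb-\bst\|^2,\label{eq:old-pred}
\end{align}
with failure probabilities $c_1p^{-c_1'}+c_2p_2p_1^{-c_2'}$ and $ce^{-c'n_0}$. Their statement leaves $\lambda$ unspecified, and their proof chooses it from the model parameters.

\subsection{Estimation under linear feature map}

The quantities missing from these bounds are
\[
\bb=(\bP_t-\hP)\bst_2,\qquad \mu=\|\hA'\Sigma\bb\|_\infty .
\]
They are random only through the source design. Even at the true coefficient, the imputed model misses the regression function by $\bx_t'\bb$, and $\mu$ is the largest absolute covariance of this error with a feature of the imputed design.

\begin{theorem}[HTL error rate under linear feature map]\label{thm:main}
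Fix $\kappa>0$ and suppose Assumptions \ref{asm:design}--\ref{asm:size} hold. There is an explicit choice of $\lambda$ such that, with probability at least $1-Cp^{-\kappa}$,
\begin{equation}\label{eq:est}
\|\hb-\bst\|^2\lesssim\frac p{n_s}+h\,(h\wedge\tau\ell)+\min\{h^2,\;h\mu,\;\sd\mu^2\}.
\end{equation}
Outside a further event of probability at most $2e^{-cn_0}$,
\begin{equation}\label{eq:pred}
\PE\lesssim\|\bb\|^2+\|\hb-\bst\|^2\lesssim(\|\DP\|^2+\zeta^2)\|\bst_2\|^2+\|\hb-\bst\|^2 .
\end{equation}
If $\sd\log p\lesssim p$, one may take, for a large constant $C_\lambda$,
\begin{equation}\label{eq:lambda}
\lambda=C_\lambda\Bigl\{\mu+\Bigl(\tau+\sqrt{\frac p{n_s}}\Bigr)\ell+\sqrt{\frac{\log p}{n_s}}\Bigr\}.
\end{equation}
Otherwise one may take \eqref{eq:lambda2}. In both $\lambda$ and \eqref{eq:est}, $\mu$ may be replaced by an upper bound.
\end{theorem}

CRP assume in their Section 2.1.1 that the columns of $\bP_s$ have bounded sparsity, and hence bounded $\ell_1$ norm. Either property gives $\sd=O(1)$ by Lemma \ref{lem:re}, so \eqref{eq:lambda} covers their setting. The second penalty is included so that the theorem also holds without that convention.

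\begin{corollary}\label{cor:main}
On the event of \eqref{eq:est}, if $\mu\wedge h\lesssim\tau\ell$, then
\[
\|\hb-\bst\|^2\lesssim\frac p{n_s}+h\,(h\wedge\tau\ell),
\]
and in particular \eqref{eq:old-est} holds. This applies, for example, when $\|\DP\|\lesssim\ell$ and $n_s\gtrsim\sP n_t$.
\end{corollary}

If $\mu\lesssim\tau\ell$ and $p+n_t\lesssim\tau^2n_s$, then \eqref{eq:lambda} reduces to $\lambda\asymp\tau\ell$. This is the order that CRP use when $\rho_s\asymp1$.

\begin{remark}\textbf{Comparison with the original proof:}
Section G.3 of CRP works on an event on which
\[
n_t^{-1}\|\tD'(\bZ_t-\bX_t\hP)\bst_2\|_\infty\lesssim\tau\ell .
\]
Given the source sample, this average has mean $\hA'\Sigma\bb$. By (F1) below, it lies within $O(\tau\ell)$ of that mean with high probability. Up to a negligible set, their event therefore forces $\mu\lesssim\tau\ell$, and Corollary \ref{cor:main} gives their estimation bound wherever their event occurs. Their prediction argument ends with $\|\DP\|^2+\tau_\xi^2$ in place of the factor $\|\DP\|^2$ in \eqref{eq:old-pred}. That version follows from \eqref{eq:pred}, since $\zeta\lesssim1\lesssim\tau_\xi$.

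Our proof does without the restricted strong convexity theorem, its extension to the imputed design, and the $\ell_1$ operator norm bound for $\hP-\bP_s$. It also avoids the split on the size of the source error, which is the origin of the square bracket in \eqref{eq:old-est}. Finally, it shows that the lasso error lies in the cone of Assumption \ref{asm:re}. The original proof uses this without checking it.
\end{remark}

\subsection{Necessity of the correction}

The next result shows that no proof of \eqref{eq:old-est} and \eqref{eq:old-pred} is possible in general, even when the two feature maps agree.

\begin{proposition}\label{prop:false}
Let $2\le p_2\le p_1\to\infty$, $n_s=\lceil p\log^2p\rceil$ and $n_t=n_0=\lceil\sqrt p\,\rceil$. There are Gaussian models satisfying the hypotheses of CRP, and ours, with the following properties.
\begin{enumerate}
\item For each fixed $a\in(0,1]$ there are two models in which the right side of \eqref{eq:old-est} tends to zero, yet every estimator has squared error at least $a^2$ with probability at least $1/2$ in one of them. In both, the last term of \eqref{eq:est} equals $a^2$ with probability tending to one.
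\item There is a model with $\DP=0$ and $\dst=0$ in which \eqref{eq:old-est} and \eqref{eq:old-pred} would make both errors tend to zero. For every choice of $\lambda$ not using the test sample, however, $2\PE+\|\hb-\bst\|^2\ge1/2$ with probability tending to one.
\end{enumerate}
\end{proposition}

With $p_2=2$, the failure probabilities stated by CRP tend to zero whatever their constants are. With $p_2=p_1$, the examples lie in the regime $n_t\ll p_1\asymp p_2\ll n_s$ that motivates their paper.

\section{Discussion}

The two errors inherited from the source behave differently. The error in $\ho$ is conditionally centered and costs only $p/n_s$. The error in the feature map acts as a change in the coefficients of the shared features, and target data cannot distinguish it from a true contrast. Our results concern the linear, single-source theorem. We make no claim about the sieve, multi-source, minimax or source selection results of CRP. As in their paper, the penalty depends on unknown quantities, and we do not study its selection from data.

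\appendix
\part*{Appendix}

\section{Notations and Definitions}\label{app:notation}

We use $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|_{\max}$ the largest absolute entry, and $\|\cdot\|_1$ the largest $\ell_1$ norm of a column. The coordinate vectors are $\be_j$, and $\mathbf 1$ is the vector of ones. We write $\bv\sim SG(\sigma)$ if $\E e^{\bu'\bv}\le e^{\sigma^2\|\bu\|^2/2}$ for all $\bu$. Such a vector is centered and has covariance at most $\sigma^2\bI$. In particular, Assumption \ref{asm:design} gives $\|\Sigma\|\lesssim1\lesssim\tau_\xi$.

``With high probability'' means with probability at least $1-Cp^{-\kappa}$. Constants, including those in $\lesssim$, depend only on $\kappa$, on the constants in the assumptions, and on the tuning constants. We choose $C_\gamma$, $C_0$ and $C_\lambda$ sufficiently large, in that order.

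\section{Preliminary Results}

\subsection{Properties of sub-Gaussians}

We quote three standard facts and no other results.
\begin{enumerate}[(F1)]
\item Let $(U_i,V_i)$, $i\le n$, be i.i.d.\ pairs with $U_i\sim SG(u)$ and $V_i\sim SG(v)$, possibly dependent within a pair. For $x>0$,
\[
\mathbb P\Bigl(\Bigl|\frac1n\sum_{i}U_iV_i-\E U_1V_1\Bigr|>uvx\Bigr)\le2e^{-cn(x^2\wedge x)}
\]
\citep[Lemma 2.7.7 and Corollary 2.8.3]{vershynin}. Hence, if $\log p\lesssim n$, any $O(p^2)$ such averages are all within $Cuv\sqrt{\log p/n}$ of their means with high probability.
\item Let $\bD$ have $n$ i.i.d.\ $SG(C)$ rows in $\R^p$ with covariance at least $c\bI$. If $n/p$ exceeds a constant depending on $c$ and $C$, then $\bD'\bD/n\succeq(c/4)\bI$ with probability at least $1-2e^{-p}$ \citep[Theorem 4.6.1, after whitening]{vershynin}.
\item If $\bv\sim SG(\sigma)$ in $\R^p$, then $\|\bv\|^2\le5\sigma^2p$ with probability at least $1-e^{-p}$ \citep{hkz}. By a union bound, $\|\bv\|_\infty\lesssim\sigma\sqrt{\log p}$ with high probability.
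\end{enumerate}

\subsection{Two deterministic lemmas}

The first lemma is the classical lasso inequality. We apply it to both the feature map and the target regression.

\begin{lemma}\label{lem:lasso}
Let $\widehat\theta$ minimize $\bu\mapsto n^{-1}\|\by-\bW\bu\|^2+\lambda\|\bu\|_1$, where $\lambda>0$. Let $\theta$ have support $T$ and satisfy $n^{-1}\|\bW'(\by-\bW\theta)\|_\infty\le\lambda/4$. Then $\br=\widehat\theta-\theta$ obeys
\[
n^{-1}\|\bW\br\|^2\le\tfrac32\lambda\|\br_T\|_1,\qquad
\|\br_{T^c}\|_1\le3\|\br_T\|_1,\qquad
\|\br\|_1\le4\|\theta\|_1 .
\]
\end{lemma}

\begin{proof}
Comparing the objective at $\widehat\theta$ and at $\theta$ gives
\[
0\le n^{-1}\|\bW\br\|^2\le\tfrac\lambda2\|\br\|_1+\lambda\bigl(\|\theta\|_1-\|\theta+\br\|_1\bigr).
\]
The bracket is at most $\|\br_T\|_1-\|\br_{T^c}\|_1$, which yields the first two claims. It is also at most $2\|\theta\|_1-\|\br\|_1$, which yields the third.
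\end{proof}

The second lemma bounds the sparsity of the contrast, using a sparse vector in the kernel of $\bA$.

\begin{lemma}\label{lem:re}
Suppose Assumption \ref{asm:re} holds and $\rho_s\lesssim1$. Put $c_0=\cP/\|\bA\|\le1$. Then
\begin{equation}\label{eq:wide}
\|\bv_{S^c}\|_1\le3\|\bv_S\|_1+c_0\sqrt{\sd}\,\|\bv\|
\quad\Longrightarrow\quad \|\bA\bv\|\ge\tfrac23\cP\|\bv\| .
\end{equation}
Consequently $\sd\lesssim\mP\wedge(1+\|\bP_s\|_1)^2$.
\end{lemma}

\begin{proof}
Both claims are trivial if $\sd=0$. Otherwise, form $\bar\bv$ by increasing the absolute value of each coordinate of $\bv$ in $S$ by $c_0\|\bv\|/(3\sqrt{\sd})$, keeping its sign. Then $\bar\bv$ lies in the cone of Assumption \ref{asm:re}, with $\|\bar\bv\|\ge\|\bv\|$ and $\|\bar\bv-\bv\|=c_0\|\bv\|/3$. Thus $\|\bA\bv\|\ge\cP\|\bv\|-\|\bA\|c_0\|\bv\|/3$, which is \eqref{eq:wide}.

The vector $\bv=(-\bP_s\be_1,\be_1)$ is nonzero and has $\bA\bv=0$. It must violate the premise of \eqref{eq:wide}, so
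\[
c_0\sqrt{\sd}<\|\bv\|_1/\|\bv\|\le\sqrt{\mP+1}\wedge(1+\|\bP_s\|_1).\qedhere
\]
\end{proof}

\subsection{Estimation in the source domain}

Put $\nu=\ho-\ost$ and $\bG=\hA'\Sigma\hA$.

\begin{lemma}\label{lem:source}
With high probability,
\[
\|\hP-\bP_s\|_F\le C\zeta\le\frac{\cP}4,\qquad
\|\nu\|\lesssim\sqrt{\frac p{n_s}},\qquad
\|\bG\nu\|_\infty\lesssim\sqrt{\frac{\log p}{n_s}} .
\]
On this event $\|\hA\|\lesssim1$ and $\|\bb\|\lesssim(\|\DP\|+\zeta)\|\bst_2\|\lesssim\tau$.
\end{lemma}

\begin{proof}
The inner product of a row of $\bD_s$ with $\bv=(\bv_1,\bv_2)$ is $\bx_s'\bA\bv+\xi_s'\bv_2$. It is $SG(C\|\bv\|)$, and its variance is at least $c\|\bA\bv\|^2+c\|\bv_2\|^2\gtrsim\|\bv\|^2$, since $\|\bv_1\|\le\|\bA\bv\|+\rho_s\|\bv_2\|$. By (F2) and (F1), with high probability,
\[
\bD_s'\bD_s/n_s\succeq c'\bI,\qquad \|\bX_s'(\bZ_s-\bX_s\bP_s)\|_{\max}/n_s\le\gamma/4 .
\]
The first bound also holds for the block $\bX_s'\bX_s/n_s$. Let $q_j$ be the number of nonzero entries of $\bP_s\be_j$, and let $\bu_j=(\hP-\bP_s)\be_j$. Lemma \ref{lem:lasso} gives
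\begin{equation}\label{eq:column}
c'\|\bu_j\|^2\le\tfrac32\gamma\sqrt{q_j}\,\|\bu_j\| .
\end{equation}
Hence $\|\hP-\bP_s\|_F^2\lesssim\gamma^2\sP\lesssim\zeta^2$, and $\zeta^2\le1/C_0$ is as small as we wish. The bounds on $\hA$ and $\bb$ follow, as does $\|\bG\|\lesssim1$.

So far, both the event and $\bG$ depend on $\bD_s$ alone. Condition on $\bD_s$. The vector $\nu$ is the image of the independent source errors under $(\bD_s'\bD_s)^{-1}\bD_s'$, a matrix of norm $O(n_s^{-1/2})$. So $\nu$ and $\bG\nu$ are both $SG(Cn_s^{-1/2})$, and (F3) applies.
\end{proof}

\section{Proofs of Main Results}

\subsection{Under linear feature map}\label{app:main}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main} with the penalty \eqref{eq:lambda}}]
Condition on a source sample in the event of Lemma \ref{lem:source}. Put $\eta=\sqrt{p/n_s}$ and $\br=\hb-\ho-\dst$, so that $\hb-\bst=\br+\nu$.

\emph{Step 1: the second stage is an ordinary lasso.}
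The vector $\hb-\ho$ is a lasso solution with response $\by_t-\tD\ho$ and design $\tD$. The residual at $\dst$ is $\bw=\by_t-\tD(\bst+\nu)$. Its entries are i.i.d.\ copies of
\[
\epsilon_t+\xi_t'\bst_2+\bx_t'(\bb-\hA\nu)\sim SG\bigl(C(\tau+\eta)\bigr).
\]
The entries of $\tD$ are $SG(C)$. By (F1), with high probability,
\begin{equation}\label{eq:event}
\Bigl\|\frac{\tD'\bw}{n_t}-(\hA'\Sigma\bb-\bG\nu)\Bigr\|_\infty\lesssim(\tau+\eta)\ell,\qquad
\Bigl\|\frac{\tD'\tD}{n_t}-\bG\Bigr\|_{\max}\lesssim\ell .
\end{equation}
The first bound, Lemma \ref{lem:source} and \eqref{eq:lambda} give $\|\tD'\bw\|_\infty/n_t\le\lambda/4$. By Lemma \ref{lem:lasso}, $\br$ lies in the cone of Assumption \ref{asm:re}, and
\begin{equation}\label{eq:l1}
\|\tD\br\|^2/n_t\le\tfrac32\lambda\|\br\|_1,\qquad
\|\br\|_1\le4\bigl(h\wedge\sqrt{\sd}\,\|\br\|\bigr).
\end{equation}

\emph{Step 2: estimation.}
We have $\|\hA\br\|\ge\|\bA\br\|-\frac14\cP\|\br\|\gtrsim\|\br\|$. The second bound in \eqref{eq:event} then gives
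\begin{equation}\label{eq:key}
\|\br\|^2\lesssim\br'\bG\br\lesssim\|\tD\br\|^2/n_t+\ell\|\br\|_1^2 .
\end{equation}
By \eqref{eq:l1}, $\|\br\|_1^2\le16h\sqrt{\sd}\,\|\br\|$. Substituting this, \eqref{eq:l1} and \eqref{eq:lambda},
\[
\|\br\|^2\lesssim(\tau+\eta)\ell h+\mu\bigl(h\wedge\sqrt{\sd}\,\|\br\|\bigr)+\Bigl(\sqrt{\frac{\log p}{n_s}}+\ell h\Bigr)\sqrt{\sd}\,\|\br\| .
\]
An inequality $x^2\le u+vx$ implies $x^2\le2u+v^2$. Apply this once for each member of the minimum, and use $\eta\ell h\le\eta^2+\ell^2h^2$:
\[
\|\br\|^2\lesssim\frac{p+\sd\log p}{n_s}+\tau\ell h+(1+\sd)\ell^2h^2+\min\{h\mu,\sd\mu^2\}.
\]
The first term is $O(p/n_s)$. The third is absorbed by the second, since $(1+\sd)\ell h\lesssim\mP\ell h\lesssim\tau$ by Lemma \ref{lem:re} and Assumption \ref{asm:size}. Together with $\|\br\|^2\le16h^2$ and $\|\nu\|^2\lesssim p/n_s$, this proves \eqref{eq:est}.

\emph{Step 3: prediction.}
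We have $\PE=\|\bX_0\bv\|^2/n_0$ with $\bv=\bb-\hA(\hb-\bst)$, which is independent of $\bX_0$. By (F1) with $x=1$, $\PE\lesssim\|\bv\|^2$ with probability at least $1-2e^{-cn_0}$. Lemma \ref{lem:source} now gives \eqref{eq:pred}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:main}}]
The last term of \eqref{eq:est} is at most $h(h\wedge\mu)\lesssim h(h\wedge\tau\ell)$. In the example $\zeta\lesssim\ell$, so Lemma \ref{lem:source} gives $\mu\lesssim\|\bb\|\lesssim\ell\|\bst_2\|\lesssim\tau\ell$.
\end{proof}

\subsection{Nearly dense feature maps}

This subsection is needed only if $\sd\log p\lesssim p$ fails. By Lemma \ref{lem:re}, that requires $\mP\gtrsim p/\log p$, which lies outside the sparse setting of CRP.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main} in the remaining case}]
Keep the conditioning and notation above, but put $\bff=-\tD\nu$ and $\eta=C\sqrt{p/n_s}$ with $C$ large. Take
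\begin{equation}\label{eq:lambda2}
\lambda=\lambda_0+\eta^2/d,\qquad \lambda_0=C_\lambda(\mu+\tau\ell),\qquad d=h\wedge\eta\sqrt{\sd}>0 .
\end{equation}
By (F1), with high probability, $\|\bff\|^2/n_t\le\eta^2$, $\|\tD'(\bw-\bff)\|_\infty/n_t\le\lambda_0/4$, and the Gram matrix bound in \eqref{eq:event} holds. Comparing objectives as in Lemma \ref{lem:lasso},
\begin{equation}\label{eq:slack}
\|\tD\br-\bff\|^2/n_t\le\eta^2+\tfrac\lambda2\|\br\|_1+\lambda\bigl(\|\dst\|_1-\|\dst+\br\|_1\bigr).
\end{equation}
Since $\eta^2\le\lambda d$, the same two bounds on the bracket give $\|\br_{S^c}\|_1\le3\|\br_S\|_1+2d$ and $\|\br\|_1\le4h+2d\le6h$.

We may assume $\|\br\|\ge2\eta/c_0$, as otherwise \eqref{eq:est} is immediate. Then $2d\le c_0\sqrt{\sd}\,\|\br\|$, so \eqref{eq:wide} applies and \eqref{eq:key} holds. Also
\[
\|\br\|_1\le6\bigl(h\wedge\sqrt{\sd}\,\|\br\|\bigr)\le6d\|\br\|/\eta .
\]
By \eqref{eq:slack}, $\|\tD\br\|^2/n_t\lesssim\eta^2+\lambda\|\br\|_1\lesssim\eta\|\br\|+\lambda_0\|\br\|_1$. Hence
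\[
\|\br\|^2\lesssim\tau\ell h+\mu\bigl(h\wedge\sqrt{\sd}\,\|\br\|\bigr)+\bigl(\eta+\ell h\sqrt{\sd}\bigr)\|\br\| .
\]
Solving this as in Step 2 gives \eqref{eq:est}, now with no term $\sd\log p/n_s$. Step 3 is unchanged.
\end{proof}

\subsection{Necessity of the correction}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:false}}]
In both domains, let all coordinates of $\bx$, $\xi$ and $\epsilon$ be independent standard normal variables. Each model below has $\rho_s\le1$, $\mP=1$, $\sP\le p_2$ and $h\le1\le\tau$. So for large $p$, all hypotheses other than Assumption \ref{asm:re} are immediate, including $\mP^2h\ell\lesssim\tau$.

\emph{Part 1.} We use the classical two-point argument. Take
\[
\bP_s=\be_2\be_2',\qquad \ost=(0,\be_1),\qquad \bP_t=\bP_s\mp a\be_1\be_1',\qquad \bst=(\pm a\be_1,\be_1).
\]
Here $S=\{1\}$, and the first row of $\bP_s$ is zero. On the cone, $\|\bv\|\le\|\bv\|_1\le4\|\bv_S\|_1\le4\|\bA\bv\|$, so Assumption \ref{asm:re} holds with $\cP=1/4$. Since $\rho_s=1$, $h=a$ and $\tau=2+a$, the right side of \eqref{eq:old-est} is $O(p/n_s+\ell)\to0$.

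For either sign, $\bst_1+\bP_t\bst_2=0$ and $Y_t=\xi_t'\be_1+\epsilon_t$. The observations therefore have the same law in both models. The open balls of radius $a$ around the two values of $\bst$ are disjoint, so any estimator misses one of them with probability at least $1/2$. This covers HTL with any penalty computed from the data and from the norms in \eqref{eq:old-est}, as those norms agree in the two models.

On the event of Lemma \ref{lem:source}, \eqref{eq:column} with $q_1=0$ gives $\hP\be_1=0$, so $\bb=\mp a\be_1$. Since $\|\hP'\be_1\|\le\|\hP-\bP_s\|\le1$, we get $\mu=a$. The last term of \eqref{eq:est} is then $a^2$.

\emph{Part 2.} Take
\[
\bP_s=\bP_t=n_s^{-1/2}\be_1\mathbf 1',\qquad \bst=\ost=\bigl(0,\ \sqrt{n_s}\,\mathbf 1/p_2\bigr).
\]
Now $S$ is empty, so Assumption \ref{asm:re} holds trivially. We have $h=0$, $\DP=0$ and $\rho_s\tau\ge\rho_s\|\bst_2\|=1$. Thus \eqref{eq:old-est} and \eqref{eq:old-pred} would bound both errors by $O(p/n_s)\to0$.

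Each entry of $\E(\bx_s\bz_s')$ lies in $[0,n_s^{-1/2}]$. By (F1), $\|\bX_s'\bZ_s\|_{\max}/n_s\le\gamma/4$ with high probability, and then Lemma \ref{lem:lasso} with $\theta=0$ gives $\hP=0$. Since $\bP_t\bst_2=\be_1$, it follows that $\PE=\|\bX_0(\be_1-\hb_1)\|^2/n_0$. By (F1) with $x=1/2$, with probability tending to one,
\[
2\PE+\|\hb-\bst\|^2\ge\|\be_1-\hb_1\|^2+\|\hb_1\|^2\ge\tfrac12 .\qedhere
\]
\end{proof}

\end{document}
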